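# Hidden confounding with ordinal outcomes: sharp bounds under a fixed copula and a $\pi/4$ ceiling on concealed benefit

Claude

*Autonomous unpublished manuscript*

## Abstract

A copula-based analysis of an ordinal outcome has two sensitivity parameters: the dependence between the potential outcomes and the strength $\Gamma$ of hidden confounding. Current bounds distort each margin separately and then apply the copula. We ask how much benefit a confounder can conceal when it has to respect the copula. We characterize the sharp bounds for every copula and show that the current bounds are not attained when the copula has full support. For Frank copulas with nonnegative dependence, a transport inequality identifies the least favourable confounder and yields exact constants. Suppose that the potential outcomes are independent, half of the units are treated, and the two arms have the same outcome distribution. Then no confounder, however strong, can conceal a probability of benefit above $\pi/4$, and this constant is best possible. With $L$ levels, the largest relative treatment effect is $(2L-1)\sin\{\pi/(4L-2)\}-1$. We also find the exact ceiling for every $\Gamma$ with equal arm sizes, and for every propensity score under unrestricted confounding.

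## 1. Introduction

Treatment effects on an ordered scale are often summarized by the probability of benefit, $\psi=\mathrm{pr}\{Y(1)>Y(0)\}$, or by its excess $\xi$ over the probability of harm. With no assumption on the dependence between potential outcomes, sharp bounds are known for experiments (Lu et al., 2018, 2020) and for confounded studies (Gabriel et al., 2024). They can be very wide. Two randomized arms that are both uniform on $L$ levels are compatible with $\psi=1-1/L$. Recent analyses therefore specify the dependence, through conditional independence (Huang et al., 2026) or a parametric copula (Chaoge et al., 2026; He and Li, 2026).

He and Li (2026) also allow for hidden confounding under the model of Rosenbaum (2002). They bound each marginal probability as in Yadlowsky et al. (2022) and insert the results into the copula, noting that this is conservative. We call these the plug-in bounds. They overlook that the copula also restricts the confounder: a single assignment rule cannot be perfectly aligned with two potential outcomes that are not aligned with each other.

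We ask how large a benefit hidden confounding can conceal once the copula is fixed. The question is nonlinear, because the margins, the joint law and the assignment rule all move together. We first reduce it to finitely many inequalities, for any copula and any data. We then connect these inequalities to the Blaschke–Santaló inequality of convex geometry and solve the resulting extremal problems. The answers involve regular polygons, circular arcs and the first zero of a deformed exponential function.

Several related problems have been solved. Masten et al. (2025) obtain sharp bounds on copula-dependent parameters under bounded confounding. Their copula is defined within treatment arms, and for those bounds selection is restricted for one potential outcome at a time, so the margins can be moved separately. Tabri (2026) treats the reverse of our problem, with known margins, unrestricted selection and an unknown copula. Zheng and Klein (1995) combine a known copula with a known selection rule. To our knowledge, sharp bounds on $\psi$ and $\xi$ with a known population copula and an unknown selection rule have not been derived. Our results concern identification; we do not study sampling error.

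## 2. Estimands and sharp identification

Let $A$ be a binary treatment and let $Y=Y(A)\in\{0,\ldots,L-1\}$, with $L\ge2$. The estimands are
$$\psi=\mathrm{pr}\{Y(1)>Y(0)\},\qquad \phi=\mathrm{pr}\{Y(1)\ge Y(0)\},\qquad \xi=\psi+\phi-1 .$$
All probabilities are conditional on a value of the covariates, which we omit. The assumptions restrict each covariate stratum separately, so population bounds are averages of those below. Write $e=\mathrm{pr}(A=1)\in(0,1)$, $p_{a,k}=\mathrm{pr}(Y\le k\mid A=a)$ and $F_a(k)=\mathrm{pr}\{Y(a)\le k\}$. We use the model of He and Li (2026).

**Assumption 1.** For a given copula $C$ and all $k,j$, $\ \mathrm{pr}\{Y(1)\le k,Y(0)\le j\}=C\{F_1(k),F_0(j)\}$.

**Assumption 2.** Treatment is independent of $\{Y(1),Y(0)\}$ given some variable $U$, and the odds of treatment at any two values of $U$ differ by a factor of at most $\Gamma\in[1,\infty]$.

Put $w=\mathrm{pr}\{A=1\mid Y(1),Y(0)\}$. Assumption 2 holds if and only if $l\le w\le h$ for some pair in
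$$\mathcal I_\Gamma=\{(l,h):0\le l\le e\le h\le 1,\ h(1-l)\le\Gamma l(1-h)\},\qquad \mathcal I_\infty=\{(0,1)\}.$$
In one direction, take $l$ and $h$ to be the essential infimum and supremum of $\mathrm{pr}(A=1\mid U)$. In the other, take $U=\{Y(1),Y(0)\}$. The case $\Gamma=\infty$ leaves selection unrestricted.

With $r_\Gamma(p)=\Gamma p/(\Gamma p+1-p)$, the plug-in upper bounds evaluate the estimands at
$$F_1^-(k)=ep_{1,k}+(1-e)r_{1/\Gamma}(p_{1,k}),\qquad F_0^+(k)=(1-e)p_{0,k}+e\,r_\Gamma(p_{0,k}).$$

It is convenient to reverse the first rank. Let $(S,V)$ have distribution function $H(s,v)=v-C(1-s,v)$. For $-1\le k\le L-1$, define the unknown and the observed tail probabilities
$$\alpha_k=\mathrm{pr}\{Y(1)>k\},\quad \beta_k=\mathrm{pr}\{Y(0)\le k\},\quad P_k=e(1-p_{1,k}),\quad Q_k=(1-e)p_{0,k}.$$
Assumption 1 is realized by setting $\{Y(1)>k\}=\{S\le\alpha_k\}$ and $\{Y(0)\le k\}=\{V\le\beta_k\}$. Finally, let
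$$B(s,v)=ls+(1-h)v+(h-l)H(s,v).$$

**Proposition 1 (Sharp bounds).** *(i) For any copula, the largest value of $\psi$ compatible with the observed law and Assumptions 1–2 is the maximum of*
$$\sum_{k=0}^{L-1}\{H(\alpha_k,\beta_k)-H(\alpha_k,\beta_{k-1})\}$$
*over $(l,h)\in\mathcal I_\Gamma$, $1=\alpha_{-1}\ge\cdots\ge\alpha_{L-1}=0$ and $0=\beta_{-1}\le\cdots\le\beta_{L-1}=1$, subject to*
$$B(\alpha_k,\beta_j)\le P_k+Q_j\qquad(-1\le k,j\le L-1).\tag{1}$$
*Maximizing $\phi$ or $\xi$ under the same constraints gives their sharp upper bounds.*

*(ii) Suppose that $1<\Gamma<\infty$, $C$ has full support, and every level has positive probability in both arms. Then the sharp upper bounds on $\psi$ and $\xi$ are strictly below the plug-in bounds.*

The proof is in Section A of the Supplementary Material. Lower bounds follow by reversing the outcome scale. For $\Gamma=\infty$, the constraints (1) are inequalities of the type of Artstein (1983); see Mourifié et al. (2020) for related bounds in Roy models. Only tail events are needed, so there are $O(L^2)$ constraints.

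For weak confounding, both endpoints are explicit. Let $\bar\psi$ and $\bar E$ denote the estimand and the expectation at $\Gamma=1$. Let $\Delta_{ak}=\partial\psi/\partial F_a(k)$ at the observed margins, and put
$$W=\sum_{k=0}^{L-2}\big[(1-e)\Delta_{1k}1\{Y(1)\le k\}-e\Delta_{0k}1\{Y(0)\le k\}\big].$$

**Proposition 2 (Weak confounding).** *Suppose that $C$ is continuously differentiable on $(0,1)^2$ and every level has positive probability in both arms. As $\Gamma\downarrow1$, the sharp bounds on $\psi$ are*
$$\bar\psi\pm\tfrac12\bar E|W-\bar EW|\log\Gamma+o(\log\Gamma).$$

The proof is in Section A. The corresponding slope of the plug-in bounds is
$$\sum_{k=0}^{L-2}\{(1-e)|\Delta_{1k}|\,p_{1,k}(1-p_{1,k})+e|\Delta_{0k}|\,p_{0,k}(1-p_{0,k})\}.$$
Take the independence copula, $e=1/2$ and uniform arms. The sharp slope is $(1-L^{-2})/12$ and the plug-in slope is $(1-L^{-2})/6$. To first order, the plug-in interval at $\Gamma$ is then the sharp interval at $\Gamma^2$.

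## 3. Unrestricted confounding with finitely many levels

Let $\nu=\max_k(P_k+Q_k)$. This is the best accuracy with which a rule $1(Y>k)$ predicts treatment. It is at least $1/2$, and it equals $1/2$ when $e=1/2$ and the arms have the same outcome distribution.

**Theorem 1 (Polygon bound).** *If $Y(1)$ and $Y(0)$ are independent, then under any selection rule*
$$1+\xi\le\nu\,(4L-2)\sin\frac{\pi}{4L-2}<\pi\nu .$$
*For every $L\ge2$, the first inequality is an equality in some model with $e=1/2$ and identical outcome distributions in the two arms.*

The proof is in Section B. Under independence, adding the constraints (1) for $(k,j)$ and $(j,k)$ gives $\alpha_k\beta_j+\alpha_j\beta_k\le2\nu$. A reflection of the polygon spanned by the points $(\pm\alpha_k,\pm\beta_k)$ therefore lies in a multiple of its polar, while the polygon has area at least $2(1+\xi)$. Since $\psi\le(1+\xi)/2$, identical arms of equal size imply $\psi<\pi/4$.

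**Remark 1.** For $L=3$, the extremal laws of $Y(1)$ and $Y(0)$ are approximately $(0,0.382,0.618)$ and $(0.309,0.5,0.191)$. Treat the units with $Y(0)=0$ or $Y(1)=Y(0)=1$. Half of the units are treated, both arms show the distribution $(0,0.618,0.382)$, and $\xi=0.545$.

## 4. Exact sensitivity analysis

### 4.1 The least favourable confounder

We now allow any $\Gamma$, any propensity score and positive dependence. Throughout this section $C$ is the Frank copula
$$C_\rho(u,v)=-\frac1\rho\log\left[1+\frac{\{\exp(-\rho u)-1\}\{\exp(-\rho v)-1\}}{\exp(-\rho)-1}\right],\qquad\rho\ge0,$$
with $C_0(u,v)=uv$. This family covers every Kendall's $\tau\in[0,1)$. Subscripts on $H$ and $B$ denote partial derivatives.

Fix $l<h$, and consider potential outcomes $Z_1,Z_0\in[0,T]$ with copula $C$. Suppose that $\alpha(r)=\mathrm{pr}(Z_1>r)$ and $\beta(r)=\mathrm{pr}(Z_0\le r)$ are Lipschitz on $\mathbb R$ and positive on $(0,T)$. For increasing bi-Lipschitz scores $\eta_1,\eta_0:\mathbb R\to\mathbb R$, assign treatment with probability
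$$w=l+(h-l)\,1\{\eta_1(Z_1)+\eta_0(Z_0)\le0\}.\tag{2}$$
This is a binary confounder that favours units with a poor prognosis. Its boundary is the decreasing map $\sigma r=\eta_0^{-1}\{-\eta_1(r)\}$. We call the model *critical* if, for almost every $r\in(0,T)$,
$$\begin{aligned}\eta_1'(r)\,B_1\{\alpha(r),\beta(\sigma r)\}&=H_{12}\{\alpha(r),\beta(r)\}\,\beta'(r),\\ \eta_0'(r)\,B_2\{\alpha(\sigma^{-1}r),\beta(r)\}&=-H_{12}\{\alpha(r),\beta(r)\}\,\alpha'(r).\end{aligned}\tag{3}$$

Write $\psi_*=\mathrm{pr}(Z_1>Z_0)$, $P(r)=\mathrm{pr}(Z_1>r,A=1)$ and $Q(r)=\mathrm{pr}(Z_0\le r,A=0)$. The factors $B_1$ and $B_2$ in (3) are $\mathrm{pr}(A=1\mid Z_1=r)$ and $\mathrm{pr}(A=0\mid Z_0=r)$. Hence, with $f$ the joint density of $(Z_1,Z_0)$,
$$-P'(r)\eta_1'(r)=Q'(r)\eta_0'(r)=f(r,r).\tag{4}$$
Equations (3) are first-order conditions for a nonconvex problem. The next result shows that they give a global bound.

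**Theorem 2 (Global optimality).** *(i) Given a critical model, every ordinal model with the same $C$ and $e$ and with $l\le w\le h$ satisfies $\psi\le\psi_*\exp(R/\psi_*)$, where*
$$R=\int_0^T\max_{k}\big[\{P_k-P(r)\}\eta_1'(r)+\{Q_k-Q(r)\}\eta_0'(r)\big]\,dr .$$

*(ii) Let $0<l<e<h<1$. Suppose that every level has positive probability in both arms and that $\mathrm{pr}(Y=k\mid A=1)/\mathrm{pr}(Y=k\mid A=0)$ is nondecreasing in $k$. Then there is a critical model on $[0,L]$ whose integer parts reproduce the observed law. The sharp upper bound $\psi^+(l,h)$ under $l\le w\le h$ satisfies*
$$0\le\psi_*-\psi^+(l,h)\le\frac{1-e}{1-h}\,\|H_{12}\|_\infty\max_k\mathrm{pr}(Y=k\mid A=0).$$

The proof is in Section C. Part (ii) covers the proportional odds model with a nonnegative treatment coefficient. It says that rule (2) is least favourable up to the probability of a tie. The bound under Assumption 2 is the supremum of $\psi^+(l,h)$ over $\mathcal I_\Gamma$.

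### 4.2 Closed forms when the data show no benefit

For $0<q\le1$, let $z_q$ be the smallest positive zero of
$$D_q(z)=\sum_{n\ge0}(-q)^{n(n-1)/2}\frac{(-z)^n}{n!}=1-z-\frac{qz^2}{2}+\frac{q^3z^3}{6}+\cdots .$$
This is the deformed exponential function with a negative parameter; see Wang and Zhang (2018) for its zeros at positive parameters. Since $D_1(z)=\cos z-\sin z$, we have $z_1=\pi/4$.

**Theorem 3 (Largest concealed benefit).** *Suppose that Assumptions 1–2 hold and that the treated do no better than the controls, in the sense that $p_{1,k}\ge p_{0,k}$ for all $k$.*

*(i) If $\rho=0$ and $\Gamma=\infty$, then with $q=\min(e,1-e)/\max(e,1-e)$,*
$$\psi\le(1+\xi)/2\le z_q .$$

*(ii) If $\rho=0$, $e=1/2$ and $1<\Gamma<\infty$, then*
$$2\psi-1\le\xi\le\frac{\omega-\sin\omega}{1-\cos\omega},\qquad\omega=\arcsin\frac{\Gamma-1}{\Gamma+1}.$$

*(iii) If $\rho\ge0$, $e=1/2$ and $\Gamma=\infty$, then*
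$$\psi\le\mathrm{pr}\{H(S,S)+H(V,V)<1\}.$$

*In each case the bound on $\psi$ is approached as $L\to\infty$ by models with identical outcome distributions in the two arms.*

The proof is in Section D. Reversing the scale gives a statement about harm. For example, if $\rho=0$, $e=1/2$ and the treated do no worse than the controls, then at most a fraction $\pi/4$ of the units can be harmed, whatever the selection rule.

**Remark 2.** Propositions 1–2 cover the Gaussian, Gumbel and Clayton copulas, but we have not proved Theorems 2–3 for them. Also, Theorem 2(ii) concerns the endpoint in the direction of the observed association. The opposite endpoint is characterized by Proposition 1, and we have a closed form for it only to first order.

## 5. Numerical comparisons

Table 1 evaluates Theorem 3 under independence, for identical arms on an increasingly fine scale. In this limit the plug-in bound on $\xi$ is $2\int F_0^+\,dF_1^--1$. It equals $1-e(1-e)$ when $\Gamma=\infty$. When $e=1/2$ it equals $I(\Gamma)+I(\Gamma^2)/2-3/4$, where $I(\Gamma)=\int_0^1r_\Gamma=\Gamma(\Gamma-1-\log\Gamma)/(\Gamma-1)^2$.

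**Table 1.** Upper bounds on $\xi$ for independent potential outcomes and identical arms.

| $e$ | 0.5 | 0.5 | 0.5 | 0.5 | 0.5 | 0.4 | 0.3 | 0.2 |
|---|---|---|---|---|---|---|---|---|
| $\Gamma$ | 1.5 | 2 | 4 | 9 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| Sharp | 0.067 | 0.114 | 0.218 | 0.318 | 0.571 | 0.619 | 0.705 | 0.801 |
| Plug-in | 0.133 | 0.222 | 0.402 | 0.544 | 0.750 | 0.760 | 0.790 | 0.840 |

The plug-in analysis admits a concealed effect of $\xi=0.22$ at $\Gamma=2$. In fact $\Gamma=4$ is not enough to conceal it. The fine-scale limit is also informative for short scales. For a five-point scale, Theorem 1 gives $0.563$, against the limit $\pi/2-1=0.571$.

---

# Supplementary Material

## A. Proofs of the identification results

### Proof of Proposition 1

*Part (i).* Let $\mathcal E=\{Y(1)>k\}$ and $\mathcal F=\{Y(0)\le j\}$. Every compatible model satisfies
$$\begin{aligned}P_k+Q_j&=E\{w1_{\mathcal E}+(1-w)1_{\mathcal F}\}\\&\ge\mathrm{pr}(\mathcal E\cap\mathcal F)+l\,\mathrm{pr}(\mathcal E\setminus\mathcal F)+(1-h)\,\mathrm{pr}(\mathcal F\setminus\mathcal E)=B(\alpha_k,\beta_j).\end{aligned}\tag{S1}$$

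Conversely, suppose that (1) holds. We claim that some $w(S,V)\in[l,h]$, constant on the cells of the grid formed by the $\alpha_k$ and $\beta_j$, satisfies
$$E\{w1(S\le\alpha_k)\}\le P_k,\qquad E\{(1-w)1(V\le\beta_k)\}\le Q_k\qquad(-1\le k\le L-1).\tag{S2}$$
If not, finite-dimensional separation gives $m_k,n_k\ge0$ such that
$$\min_wE\{wf_1+(1-w)f_0\}>\sum_k(m_kP_k+n_kQ_k),$$
where $f_1=\sum_km_k1(S\le\alpha_k)$ and $f_0=\sum_kn_k1(V\le\beta_k)$.

For $t>0$, let $k(t)$ be the least $k$ with $\sum_{i\le k}m_i>t$, or $L-1$ if there is none. Let $j(t)$ be the greatest $j$ with $\sum_{i\ge j}n_i>t$, or $-1$ if there is none. Almost surely, $\{f_1>t\}=\{S\le\alpha_{k(t)}\}$ and $\{f_0>t\}=\{V\le\beta_{j(t)}\}$. The minimum therefore equals
$$E\{lf_1+(1-h)f_0+(h-l)\min(f_1,f_0)\}=\int_0^\infty B(\alpha_{k(t)},\beta_{j(t)})\,dt .$$
By (1) and $P_{L-1}=Q_{-1}=0$, this is at most $\sum_k(m_kP_k+n_kQ_k)$. The contradiction proves the claim.

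The cases $k=-1$ and $k=L-1$ of (S2) give $Ew=e$. For $0\le k\le L-2$, increase $\alpha_k$ and $\beta_k$ to the largest values in $[0,1]$ at which (S2) holds with equality. Both sequences remain monotone. The resulting model satisfies Assumptions 1–2 and reproduces the observed law. No value of $Y(1)$ has decreased and no value of $Y(0)$ has increased, so none of the estimands has decreased. The maximum exists by compactness.

*Part (ii).* A compatible model has $F_1\ge F_1^-$ and $F_0\le F_0^+$, because the odds of treatment on an event determined by the potential outcomes and on its complement differ by a factor of at most $\Gamma$. Generate both pairs of margins from the same ranks. The model's event of benefit is then contained in the plug-in event. Their difference contains the rectangles
$$(F_1^-(0),F_1(0))\times(0,F_0^+(0)),\qquad (F_1^-(L-2),1)\times(F_0(L-2),F_0^+(L-2)).$$
By full support, attaining the plug-in value of $\psi$ requires $F_1(0)=F_1^-(0)$ and $F_0(L-2)=F_0^+(L-2)$.

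The first equality says that the odds of treatment on $\{Y(1)=0\}$ are exactly $\Gamma$ times those on its complement. This forces $w=l<h$ on $\{Y(1)>0\}$. The second likewise forces $w=h$ on $\{Y(0)\le L-2\}$. These two events intersect with positive probability, a contradiction. Since the sharp bounds are attained, and $\phi$ never exceeds its plug-in bound, the result follows for $\psi$ and $\xi$. $\square$

### Proof of Proposition 2

In any compatible model,
$$F_1(k)-p_{1,k}=-\frac{\mathrm{cov}[w,1\{Y(1)\le k\}]}{e},\qquad F_0(k)-p_{0,k}=\frac{\mathrm{cov}[w,1\{Y(0)\le k\}]}{1-e}.$$
Also $h-l\le(\Gamma-1)l(1-h)\le(\Gamma-1)e(1-e)$. The margins, and hence the joint cell probabilities, are thus within $O(\log\Gamma)$ of their values at $\Gamma=1$. Uniformly over compatible models,
$$\psi-\bar\psi=-\frac{\mathrm{cov}(w,W)}{e(1-e)}+o(\log\Gamma).$$
The inequality $|\mathrm{cov}(w,W)|\le\frac12(h-l)E|W-EW|$ shows that the stated bounds are valid.

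For attainment, let $\bar W$ be $W$ computed from $(S,V)$ with the observed margins. Take
$$w=e\pm\epsilon\{1(\bar W>E\bar W)-\mathrm{pr}(\bar W>E\bar W)\}.$$
Assumption 2 permits $\epsilon=\{1+o(1)\}e(1-e)\log\Gamma$. Define the margins by equality in (S2). Then $\mathrm{pr}(W\ne\bar W)=O(\epsilon)$, so $\mathrm{cov}(w,W)=\pm\frac12\epsilon E|\bar W-E\bar W|+O(\epsilon^2)$. $\square$

## B. Proof of Theorem 1

We use the theorem of Meyer and Reisner (2011); see also Alexander et al. (2019, Theorem 4.1). If $K=-K$ is a convex polygon with at most $n$ vertices and $K^\circ$ is its polar, then their areas satisfy $|K||K^\circ|\le n^2\sin^2(\pi/n)$.

Under independence, $\psi+\phi=\sum_k(\alpha_k+\alpha_{k-1})(\beta_k-\beta_{k-1})$. Telescoping gives
$$1+\xi=\sum_{k=0}^{L-1}(\alpha_{k-1}\beta_k-\alpha_k\beta_{k-1}).\tag{S3}$$
By (1) with $(l,h)=(0,1)$,
$$\alpha_k\beta_j+\alpha_j\beta_k\le2\nu\qquad(-1\le k,j\le L-1).\tag{S4}$$

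*Reduction.* If $\alpha_0=0$ or $\beta_{L-2}=0$, then (S3) is at most $1$ and the bound holds. Otherwise, replace $(\alpha_k,\beta_k)$ by $(t\alpha_k,\beta_k/t)$ for $0\le k\le L-2$, where $\beta_{L-2}\le t\le1/\alpha_0$. The sequences remain monotone in $[0,1]$, and (S4) persists because $2\nu\ge1$. The sum (S3) becomes a constant plus $\beta_0/t+t\alpha_{L-2}$. This is convex in $t$, so it is largest at an endpoint. We may therefore assume that $\alpha_0=1$ or $\beta_{L-2}=1$.

*Upper bound.* Let $K$ be the convex hull of all the points $(\pm\alpha_k,\pm\beta_k)$. By the reduction, either $(\pm1,0)$ or $(0,\pm1)$ are redundant generators, so $K$ has at most $n=4L-2$ vertices. The terms of (S3) are twice the areas of nonoverlapping triangles in the first quadrant of $K$. Hence $1+\xi\le|K|/2$. By (S4), the reflection of $K$ in the diagonal lies in $2\nu K^\circ$. Thus
$$|K|^2\le4\nu^2|K||K^\circ|\le4\nu^2n^2\sin^2(\pi/n),$$
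which gives the bound.

*Attainment.* Put $\epsilon=\pi/n$ and $\theta_k=(2k+1)\epsilon$. For $0\le k\le L-1$, set
$$\alpha_k=\frac{\cos\theta_k}{\cos\epsilon},\qquad\beta_k=\sin\theta_k,\qquad P_k=\frac{\alpha_k^2}{2},\qquad Q_k=\frac12-P_k .$$
This observed law has $e=1/2$ and identical arms. Expanding both sides shows that
$$2\cos^2\epsilon\,(P_k+Q_j-\alpha_k\beta_j)=\{\cos\epsilon-\sin(\theta_k+\theta_j)\}\{\cos\epsilon+\sin(\theta_k-\theta_j)\}.$$
Both factors are nonnegative, because $\theta_k\pm\theta_j$ are even multiples of $\epsilon$ and $\pi/2$ is an odd multiple. The constraints with $k=-1$ repeat those with $k=0$, and those with $j=-1$ are trivial. So (1) holds. The sum (S3) equals $\sin\epsilon+2(L-1)\sin\epsilon$, and Proposition 1 supplies a model attaining it. $\square$

## C. Proof of Theorem 2

The proof of (i) adapts two classical devices. One is the monotone matching of Knothe (1957). The other is the logarithmic change of variables used to prove Santaló inequalities for unconditional sets; see Fradelizi and Meyer (2007).

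Let $\lambda(s)=\log[\{\exp(\rho s)-1\}/\{\exp(\rho)-1\}]$, with $\lambda=\log$ when $\rho=0$. Put $G=\lambda^{-1}$. Direct substitution gives
$$H(s,v)=G\{\lambda(s)+\lambda(v)\}.$$
The derivative $G'$ is a scaled and shifted logistic function, or the exponential function when $\rho=0$. Hence $G$ is convex and $G'$ is log-concave. Write $\asymp$ for equality up to factors bounded away from zero and infinity. Then $H_{12}\asymp1$, $H_2(s,v)\asymp s$, $\lambda'(s)\asymp1/s$ and $\lambda(s)=\log s+O(1)$.

### Part (i)

Assume $\psi>0$, as otherwise there is nothing to prove.

*Step 1: Matching the two models.* For $v\in(0,1]$, let $j(v)=\min\{j:\beta_j\ge v\}$. Put $\bar v=\max\{\beta_j:\alpha_j>0\}$. Then
$$\psi=\int_0^{\bar v}H_2(\alpha_{j(v)},v)\,dv,\qquad\psi_*=\int_0^TH_2(\alpha,\beta)\beta'\,dr,$$
and the first integrand is bounded away from zero. For $0<r<T$, define $\tilde\beta(r)\in(0,\bar v]$ by
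$$\int_0^{\tilde\beta(r)}H_2(\alpha_{j(v)},v)\,dv=\frac{\psi}{\psi_*}\int_0^rH_2(\alpha,\beta)\beta'.\tag{S5}$$
The function $\tilde\beta$ is Lipschitz. It satisfies $\tilde\beta\asymp\beta$, because $\alpha(T/2)$ and $\beta(T/2)$ are positive.

Put $k(r)=j\{\tilde\beta(r)\}$ and $\tilde\alpha(r)=\alpha_{k(r)}$. Set $(k,\tilde\alpha,\tilde\beta)=(-1,1,0)$ for $r\le0$ and $(L-1,0,1)$ for $r\ge T$. Then $\tilde\beta(r)\le\beta_{k(r)}$ for all $r$, and $(\tilde\alpha,\tilde\beta)=(\alpha,\beta)$ outside $(0,T)$.

*Step 2: Linearizing the objective.* On $(0,T)$, define
$$u_1=\lambda(\tilde\alpha)-\lambda(\alpha),\qquad u_0=\lambda(\tilde\beta)-\lambda(\beta),\qquad y=\lambda(\beta),\qquad z=\lambda(\alpha)+\lambda(\beta).$$
Differentiating (S5) gives, almost everywhere,
$$G'(z+u_1+u_0)(y'+u_0')=(\psi/\psi_*)\,G'(z)y'.$$
Where $y'>0$, take logarithms and use the concavity of $\log G'$ and the inequality $\log(1+t)\le t$. This yields
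$$G'(z)y'\log(\psi/\psi_*)\le G''(z)y'(u_1+u_0)+G'(z)u_0'.\tag{S6}$$
Where $y'=0$ we have $u_0'=0$, so (S6) holds there too.

Let $\bar u_1=u_1/\lambda'(\alpha)$ and $\bar u_0=u_0/\lambda'(\beta)$ on $(0,T)$, and set both to zero elsewhere. They are bounded: $u_0$ is bounded, $\tilde\alpha$ is bounded away from zero on $(0,T)$, and $s|\log s|$ is bounded. Since $H_{12}(\alpha,\beta)=G''(z)\lambda'(\alpha)\lambda'(\beta)$, the right side of (S6) equals
$$\{G'(z)u_0\}'+H_{12}(\alpha,\beta)(\bar u_1\beta'-\bar u_0\alpha').$$
The function $G'(z)u_0$ is locally Lipschitz on $(0,T)$. It tends to zero at both ends, where $z\to-\infty$.

Integrate (S6) and apply (3). In the term containing $\bar u_0$, change variables by $\sigma$, using $\eta_0(\sigma r)=-\eta_1(r)$. We obtain
$$\psi_*\log\frac{\psi}{\psi_*}\le\int_{\mathbb R}\{B_1\,\bar u_1(r)+B_2\,\bar u_0(\sigma r)\}\,\eta_1'(r)\,dr,\tag{S7}$$
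where $B_1$ and $B_2$ are evaluated at $\{\alpha(r),\beta(\sigma r)\}$.

*Step 3: Using the constraints.* The function
$$(s,t)\mapsto B\{G(s),G(t)\}=lG(s)+(1-h)G(t)+(h-l)G(s+t)$$
is convex. The expression in braces in (S7) is therefore at most
$$B\{\tilde\alpha(r),\tilde\beta(\sigma r)\}-B\{\alpha(r),\beta(\sigma r)\}.$$
If $r$ or $\sigma r$ lies outside $(0,T)$, the corresponding argument is unchanged, and we use convexity in the other argument only.

By (1) and the monotonicity of $B$, the first term is at most $P_{k(r)}+Q_{k(\sigma r)}$. For the second term, apply (S1) to $\mathcal E=\{Z_1>r\}$ and $\mathcal F=\{Z_0\le\sigma r\}$. Rule (2) gives $w=l$ on $\mathcal E\setminus\mathcal F$ and $w=h$ on $\mathcal F\setminus\mathcal E$, so equality holds:
$$B\{\alpha(r),\beta(\sigma r)\}=P(r)+Q(\sigma r).\tag{S8}$$
The differences $P_{k(r)}-P(r)$ and $Q_{k(r)}-Q(r)$ vanish outside $(0,T)$, because the two models have the same $e$. Undoing the change of variables gives
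$$\psi_*\log\frac{\psi}{\psi_*}\le\int_0^T\big[\{P_{k(r)}-P(r)\}\eta_1'(r)+\{Q_{k(r)}-Q(r)\}\eta_0'(r)\big]\,dr\le R .$$

### Part (ii)

*Step 1: Existence.* Let $g_a(r)=\mathrm{pr}(Y=\lfloor r\rfloor\mid A=a)$ on $[0,L)$. The nondecreasing maps $\gamma:[0,1]\to[0,1]$ form a compact convex subset of $L^1$. Given $\gamma$, assign treatment with probability $l+(h-l)1\{V\le\gamma(S)\}$. Put $\pi_1(s)=\mathrm{pr}(A=1\mid S=s)$ and $\pi_0(v)=\mathrm{pr}(A=0\mid V=v)$. These functions are at least $\min(l,1-h)>0$, and they depend continuously on $\gamma$ in $L^1$.

Define $\alpha$ and $\beta$ on $[0,L]$ by
$$\mathrm{pr}\{S\le\alpha(r)\mid A=1\}=\int_r^Lg_1,\qquad\mathrm{pr}\{V\le\beta(r)\mid A=0\}=\int_0^rg_0 .$$
They are bi-Lipschitz with constants that do not depend on $\gamma$, and they vary continuously with $\gamma$ in the uniform norm. Approximating $\pi_1$ and $\pi_0$ in $L^1$ by continuous functions shows that $\pi_1\circ\alpha$ and $\pi_0\circ\beta$ vary continuously in $L^1$. Differentiating the last display shows the same for $\alpha'$ and $\beta'$.

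Now set
$$\eta_1'=\frac{H_{12}(\alpha,\beta)\beta'}{\pi_1\circ\alpha},\qquad\eta_0'=-\frac{H_{12}(\alpha,\beta)\alpha'}{\pi_0\circ\beta},\qquad\eta_0(0)=0,$$
with slope one outside $[0,L]$. Choose $\eta_1(0)$ so that the event
$$\eta_1\{\alpha^{-1}(S)\}+\eta_0\{\beta^{-1}(V)\}\le0$$
has probability $(e-l)/(h-l)$. The distribution function of the sum is continuous and strictly increasing on its range, so this choice is unique and continuous in $\gamma$.

Up to a null set, the event has the form $\{V\le\tilde\gamma(S)\}$ with $\tilde\gamma$ nondecreasing. The scores are uniformly bi-Lipschitz and vary continuously in the uniform norm, so $\gamma\mapsto\tilde\gamma$ is continuous. Schauder's theorem gives a fixed point. At that point, $Z_1=\alpha^{-1}(S)$ and $Z_0=\beta^{-1}(V)$ form a critical model with propensity $e$ and observed densities $g_1$ and $g_0$.

*Step 2: Optimality.* We have $P_k=P(k+1)$ and $Q_k=Q(k+1)$. By (4), the bracket in the definition of $R$ equals
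$$f(r,r)\int_r^{k+1}\left\{\frac{g_0(t)}{g_0(r)}-\frac{g_1(t)}{g_1(r)}\right\}dt .$$
Since $g_1/g_0$ is nondecreasing, this is nonpositive whether $k+1$ lies above or below $r$. Part (i) gives $\psi^+(l,h)\le\psi_*$.

The integer parts of $(Z_1,Z_0)$ form a compatible model. Its probability of benefit falls short of $\psi_*$ by at most
$$\mathrm{pr}(\lfloor Z_1\rfloor=\lfloor Z_0\rfloor)\le\|H_{12}\|_\infty\max_k\mathrm{pr}(\lfloor Z_0\rfloor=k).$$
Finally, $(1-h)\,\mathrm{pr}(\lfloor Z_0\rfloor=k)\le\mathrm{pr}(Y=k,A=0)$. $\square$

## D. Proof of Theorem 3

In each case it suffices to construct a critical model with $e\eta_1'=(1-e)\eta_0'$ and to evaluate $\psi_*$. For such a model, (4) shows that $P/e+Q/(1-e)$ is constant. Evaluating at $0$ and $T$ shows that the model has propensity $e$ and that
$$P/e+Q/(1-e)=1.\tag{S9}$$
Its arms are therefore identical. The bracket in $R$ becomes $e\eta_1'(r)(p_{0,k}-p_{1,k})\le0$, so $\psi\le\psi_*$. Rounding the critical model to finer and finer grids proves sharpness.

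When $\rho=0$, the bound extends to $(1+\xi)/2$. Replace $Y(a)$ by $nY(a)+J_a$, where $J_0$ and $J_1$ are uniform on $\{0,\ldots,n-1\}$ and independent of each other and of everything else. This preserves the hypotheses, and the new probability of benefit tends to $(1+\xi)/2$ as $n\to\infty$.

We also use a symmetry. Reversing the scale and exchanging the arms preserves $\psi$, $\xi$ and the hypotheses, and it maps $(e,l,h)$ to $(1-e,1-h,1-l)$.

### Part (i)

By symmetry, take $e\le1/2$, so that $q=e/(1-e)$. Here $B(s,v)=sv$. We first find constants $\mu_1,\mu_0>0$ and solutions on $[0,1]$ of
$$\beta'(r)=\mu_1\beta(1-r/q),\qquad\alpha'(r)=-\mu_0\,\alpha\{q(1-r)\},\tag{S10}$$
where $\beta=0$ on the negative axis. Consider the maps that send $\beta$ and $\alpha$ to
$$r\mapsto\frac{\int_0^r\beta(1-t/q)\,dt}{\int_0^1\beta(1-t/q)\,dt},\qquad r\mapsto\frac{\int_r^1\alpha\{q(1-t)\}\,dt}{\int_0^1\alpha\{q(1-t)\}\,dt}.$$
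The first acts on concave functions increasing from $0$ to $1$ with Lipschitz constant at most $2/q$. The second acts on concave functions decreasing from $1$ to $0$ with Lipschitz constant at most $2$. By concavity, the denominators are at least $q/2$ and $1/2$. Each map is thus a continuous self-map of a compact convex set, and Schauder's theorem yields (S10).

Put $\sigma r=1-r/q$ and $J=\int_0^q\alpha(r)\beta(\sigma r)\,dr>0$. Then
$$\mu_1J=\int_0^1\alpha\beta'=\psi_*=-\int_0^1\beta\alpha'=\mu_0J/q .$$
Hence $\mu_1=z/e$ and $\mu_0=z/(1-e)$ for some $z>0$. The scores $\eta_1(r)=\mu_1r$ and $\eta_0(r)=\mu_0(r-1)$ have boundary $\sigma$, and (S10) is exactly (3). The function $P$ vanishes on $[q,1]$, so (S8) and (S9) give $J=\int_0^1(P+qQ)=e$. Therefore $\psi_*=z$.

The map $\sigma^{-1}r=q(1-r)$ sends $[0,1]$ into itself and fixes $e$. Differentiating (S10) repeatedly gives
$$\alpha^{(n)}(r)=(-\mu_0)^n(-q)^{n(n-1)/2}\alpha(\sigma^{-n}r).$$
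These derivatives are bounded by $\mu_0^n$, so Taylor expansion at $e$ gives $\alpha(r)=\alpha(e)D_q\{\mu_0(r-e)\}$. Since $\alpha$ is positive on $[e,1)$ and vanishes at $1$, the number $z=\mu_0(1-e)$ is the smallest positive zero of $D_q$.

### Part (ii)

If $l$ or $h$ equals $1/2$, then $w\equiv1/2$. We may therefore always choose $l<1/2<h$ with $h(1-l)=\Gamma l(1-h)$. By symmetry, assume $l+h\ge1$. Put $\kappa=h-l$ and $N=h(1-l)+l(1-h)$, so that $\sin\omega=\kappa/N$. Define $\theta$ by $\cos\theta=2l(1-l)/N$. Then
$$1-\cos\theta=\frac{\kappa(1-2l)}{N}>0,\qquad\cos\omega=\frac{2\{l(1-l)h(1-h)\}^{1/2}}{N}\le\cos\theta .$$
Thus $0<\theta\le\omega$, with $\theta=\omega$ when $l+h=1$.

Take $\eta_1(r)=r/\kappa$ and $\eta_0(r)=(r-\theta)/\kappa$. In terms of $x=1-h+\kappa\alpha$ and $y=l+\kappa\beta$, equations (3) read
$$x'(r)=-x(\theta-r),\qquad y'(r)=y(\theta-r),$$
with $(x,y)=(1-l,l)$ for $r\le0$. On $[0,\theta]$ they are solved by
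$$x(r)=(1-l)\frac{\cos(\theta-r)-\sin r}{\cos\theta},\qquad y(r)=l\,\frac{\cos(\theta-r)+\sin r}{\cos\theta}.$$
Continue linearly, with slopes $-(1-l)$ and $l$, up to $T=\theta+(\sin\omega-\sin\theta)/\cos\theta$. Both functions are strictly monotone, and
$$x(T)=(1-l)\frac{1-\sin\omega}{\cos\theta}=1-h,\qquad y(T)=l\,\frac{1+\sin\omega}{\cos\theta}=h.$$
This defines a critical model.

On both pieces $xy'-x'y=N$. On the other hand, $\int_0^T(xy'-x'y)=\kappa(1-\kappa)+2\kappa^2\psi_*$. Using the identity $\sin^2\omega-(1-\cos\theta)^2=2\kappa^2\cos\theta/N$, we obtain
$$2\psi_*-1=\frac{NT-\kappa}{\kappa^2}=\frac{2\{\theta\cos\theta-\sin\theta+(1-\cos\theta)\sin\omega\}}{\sin^2\omega-(1-\cos\theta)^2}.$$

Call the last numerator $M_1(\theta)$ and the last denominator $M_2(\theta)>0$. At $\theta=\omega$ their ratio is $\zeta=(\omega-\sin\omega)/(1-\cos\omega)$. We have $\zeta\le1$, because $1-\cos t\le\sin t$ on $[0,\pi/2]$. Moreover,
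$$(M_1-\zeta M_2)'(\theta)=2\sin\theta\,\{\sin\omega-\theta+\zeta(1-\cos\theta)\}.$$
The expression in braces is nonincreasing in $\theta$ and vanishes at $\omega$. So $M_1-\zeta M_2$ increases to zero on $(0,\omega]$. Hence $2\psi_*-1\le\zeta$ for every admissible pair $(l,h)$, with equality when $l+h=1$.

### Part (iii)

Here $B=H$. Let $d(s)=H(s,s)$, so that $d'(s)=2H_1(s,s)=2H_2(s,s)\asymp s$. On $[0,1]$, set
$$\beta(r)=d^{-1}\{\sin^2(\pi r/2)\},\qquad\alpha(r)=\beta(1-r),\qquad\eta_1'=\eta_0'=\frac{\pi\sin(\pi r)\,H_{12}(\alpha,\beta)}{d'(\alpha)\,d'(\beta)}.$$
Let both scores vanish at $1/2$ and have slope one outside $[0,1]$. Since $\beta\asymp r$, the functions $\alpha$ and $\beta$ are Lipschitz and $\eta_1'\asymp1$. The derivative $\eta_1'$ is symmetric about $1/2$, so $\sigma r=1-r$. Equations (3) follow by substituting
$$\beta'=\frac{\pi\sin(\pi r)}{2d'(\beta)},\qquad\alpha'=-\frac{\pi\sin(\pi r)}{2d'(\alpha)}.$$
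Finally, $Z_1=\alpha^{-1}(S)$ exceeds $Z_0=\beta^{-1}(V)$ exactly when $d(S)+d(V)<1$. This gives the stated value of $\psi_*$. $\square$
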